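# Four complexity phases for the KKT system of ADMM in SICA-penalized regression

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The fixed points of the alternating direction method of multipliers (ADMM) for SICA-penalized least squares solve a Karush–Kuhn–Tucker (KKT) system that depends on the ADMM parameter $\rho$. We ask how hard it is to solve this system by any method. The answer depends only on $\rho$ and on the maximal concavity $\kappa$ of the penalty, and we give it for all $\rho>0$ and $\kappa\neq1$. The problem is NP-hard for $\rho<\min\{1,\kappa\}$, CLS-complete for $\kappa<1$ and $\rho\ge\kappa$, PLS-complete for $\rho=1<\kappa$, and solvable in polynomial time for $\min\{\rho,\kappa\}>1$. In the last case we compute, for every standardized design, the exact signs of a strict local minimizer and its coefficients to accuracy $\epsilon$, in time polynomial in the size of the data and $\log(1/\epsilon)$. Thus a more concave penalty can make the problem easier. We also show that warm-started ADMM with $\rho=1$ can visit exponentially many models.

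**KEYWORDS** ADMM; computational complexity; continuation; local search; SICA

## 1. Introduction

Consider linear regression with a centred response $y\in\mathbb R^n$ and a design $X\in\mathbb R^{n\times p}$ whose columns are centred and have length $\sqrt n$. The smooth integration of counting and absolute deviation (SICA) method of Lv and Fan [1] minimizes

$$Q(\beta)=\frac1{2n}\|y-X\beta\|^2+\sum_{j=1}^p p_{\lambda,a}(\beta_j),\qquad p_{\lambda,a}(t)=\lambda\frac{(a+1)|t|}{|t|+a},\tag{1}$$

where $\lambda,a>0$. The maximal concavity of the penalty is

$$\kappa=-p''_{\lambda,a}(0+)=2\lambda(a+1)/a^2 .$$

Shi, Wu, Xu and Jiao [2] treat (1) by ADMM with continuation. The fixed points of their iteration are the solutions of

$$\beta\in\mathbb T_{\lambda/\rho,a}(\beta+\tau/\rho),\qquad \tau=X^T(y-X\beta)/n.\tag{2}$$

Here $\mathbb T_{\mu,a}(z)$ is the set of minimizers of $\frac12(t-z)^2+p_{\mu,a}(t)$, applied to each coordinate. They show that for $\rho=1$ every global minimizer solves (2) and every solution is a coordinate-wise minimizer, and they recommend this value. Changing $\rho$ therefore changes the problem being solved, and not only the speed of the method. For which $\rho$ can that problem be solved efficiently?

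Global minimization with concave penalties is strongly NP-hard [3], but (2) asks for much less. Convergence theorems for non-convex ADMM take $\rho$ at least as large as the top eigenvalue of $X^TX/n$ [4,5]. General bounds for finding stationary points of non-convex problems grow like a power of $1/\epsilon$ [6–8]. Global geometric rates and finite termination are known under sparse eigenvalue or restricted isometry conditions [9,10]. In complexity theory, Fearnley et al. [11] prove that finding a KKT point of a box-constrained quadratic program is CLS-complete, and Ahmadi and Zhang [12] find local minimizers of cubic polynomials by semidefinite programming. We know of no earlier classification of (2), nor of a polynomial-time algorithm for a local minimizer of (1) on arbitrary designs.

We call $\beta$ a *KKT point* if it solves (2). We call it an *$\epsilon$-KKT point* if some $\tau$ satisfies the inclusion exactly and the equation within $\epsilon$ in the maximum norm. For fixed rational $\lambda,a,\rho$, the problem $\mathrm{KKT}(\rho)$ is to find a rational $\epsilon$-KKT point from rational $(X,y,\epsilon)$ written in binary. Recall that PLS is the class of polynomial local search problems [13], PPAD is the class of approximate Brouwer fixed point problems, and CLS is their intersection [14]. Complete problems for these classes are not expected to have polynomial-time algorithms.

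Our main contribution is Table 1.

**Table 1.** Complexity of $\mathrm{KKT}(\rho)$.

| | $\rho<\min\{1,\kappa\}$ | $\rho=\min\{1,\kappa\}$ | $\rho>\min\{1,\kappa\}$ |
|---|---|---|---|
| $\kappa>1$ | NP-hard | PLS-complete | polynomial time |
| $\kappa<1$ | NP-hard | CLS-complete | CLS-complete |

For the value $a=0.01$ used in [2], the first row applies whenever $\lambda\ge5\times10^{-5}$. The recommended $\rho=1$ is then the largest hard value. We also prove an unconditional exponential lower bound for both solvers of [2] at this value. For $\kappa=1$ we obtain NP-hardness when $\rho<1$, but only membership in CLS when $\rho\ge1$.

Section 2 develops the polynomial-time algorithm, Section 3 proves the remaining results, and Section 4 concludes.

## 2. A polynomial-time algorithm

### 2.1. Methodology

Put $b=\beta/a$, $G=X^TX/n$ and $c=X^Ty/(an)$. Then $Q(\beta)/a^2$ equals

$$F(b)=f(b)+\sum_j\phi(b_j),\qquad f(b)=\frac{\|y/a-Xb\|^2}{2n},\qquad \phi(t)=\frac{\kappa|t|}{2(1+|t|)}.$$

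We work in these units and rescale $\tau$ and $\epsilon$ accordingly. Write $d(b)=c-Gb=-\nabla f(b)$. Since $G_{jj}=1$,

$$F(b+te_j)-F(b)=-t\,d_j(b)+t^2/2+\phi(b_j+t)-\phi(b_j).\tag{3}$$

The thresholds in the next lemma are known [10,15].

**Lemma 2.1:** *Let $r=\min\{\rho,\kappa\}$, $\ell=\sqrt{\kappa/r}-1$ and $h=\sqrt{\kappa r}-r/2$. The inclusion in (2) holds if and only if every pair $(b_j,\tau_j)$ lies in*

$$\Gamma_\rho=\{(0,\tau):|\tau|\le h\}\cup\{(t,\phi'(t)):t\ne0,\ |t|\ge\ell\}.$$

*The set $\Gamma_\rho$ grows with $\rho$, and $h\le\kappa/2$. If $\rho\le\kappa$, then*

$$\rho t+\phi'(t)\ge h+\frac{\rho\ell}{1+\ell}(t-\ell)\qquad(t\ge\ell,\ t>0).\tag{4}$$

**Proof:** For a scalar pair $(b,\tau)$, the inclusion says that $t=b$ minimizes $\frac\rho2(t-b)^2-\tau(t-b)+\phi(t)$. For $b=0$ this means

$$|\tau|\le\inf_{t>0}\Big\{\frac{\rho t}2+\frac{\kappa}{2(1+t)}\Big\}=h.$$

For $b>0$ it forces $\tau=\phi'(b)$. A negative $t$ is then worse than $-t$. For $t\ge0$ the excess over the value at $b$ is

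$$\frac{(t-b)^2}2\Big\{\rho-\frac{\kappa}{(1+b)^2(1+t)}\Big\},\tag{5}$$

which is non-negative for all $t\ge0$ exactly when $b\ge\ell$. The case $b<0$ is symmetric. The next two claims follow from the formulas for $\ell$ and $h$. Finally, the left side of (4) equals $h$ at $\ell$ and has derivative $\rho-\kappa/(1+t)^3\ge\rho\ell/(1+\ell)$. ∎

For the rest of this section let $\min\{\rho,\kappa\}>1$. By Lemma 2.1 we may lower $\rho$ and assume $1<\rho\le\min\{2,\kappa\}$.

The algorithm rests on two observations. First, $0\le\phi<\kappa/2$, so a least squares solution has objective value within $\kappa p/2$ of $\inf F$. We therefore start at the end of the path opposite to where continuation starts.

Second, any violation of (2) at a zero coordinate yields a fixed gain. Let $h_1=\sqrt\kappa-1/2$, so that

$$h-h_1=(\sqrt\rho-1)\{\sqrt\kappa-(\sqrt\rho+1)/2\}\ge(\sqrt\rho-1)(\sqrt\kappa-1)/2.$$

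Fix a rational $t_0$ between $\sqrt\kappa-1$ and $\sqrt\kappa-1+h-h_1$. The function $t/2+\kappa/(2+2t)$ equals $h_1$ at $\sqrt\kappa-1$ and has slope below $1/2$, so at $t_0$ it is at most $(h+h_1)/2$. Also $\sqrt\rho-1\ge(\rho-1)/3$ and $\sqrt\kappa-1\ge\sqrt\kappa(\rho-1)/4$. Hence, if $b_j=0$ and $|d_j(b)|\ge h$, then (3) gives, for one choice of sign,

$$F(b)-F(b\pm t_0e_j)\ge\frac{t_0(h-h_1)}2\ge2\gamma,\qquad\gamma:=\frac{\kappa(\rho-1)^3}{400}.\tag{6}$$

We now fix the tolerances. Let $b^0$ be any rational initial estimate and put $M=F(0)+F(b^0)+1$. Call $b$ *basic* if the columns of $X$ on its support are linearly independent. By Cramer's rule, we can compute $R\ge\max\{1,t_0\}$ of polynomial bit length such that every basic $b$ with $F(b)\le M$ has $\|b\|_\infty\le R-1$. Since $\|\nabla f\|_\infty\le\sqrt{2f}$, we can also compute a Lipschitz constant $\Lambda\ge1$ for $F$, in the maximum norm, on the convex set $\{f\le M\}+[-R,R]^p$. This set contains $[-R,R]^p$. Put

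$$J=\Big\lceil\frac{200p}{(\rho-1)^3}\Big\rceil+1,\qquad N=2J+p+1,\qquad \Delta=\frac{\min\{1,\gamma,\epsilon\}}{4N},\qquad\delta=\frac\Delta\Lambda,$$

$$\mu=\frac{\kappa\delta^2}{2p(1+R)^5},\qquad \eta=\min\Big\{\frac{\delta^2(\rho-1)}{4\Lambda},\frac\mu{6\kappa}\Big\},\qquad g=\min\Big\{\delta,\frac{\mu\eta}{8p}\Big\}.$$

All these numbers have polynomial bit length.

### 2.2. Optimization on one orthant

Fix $k$ independent columns and a sign for each, and absorb the signs into the columns. The restriction of $F$ to $\mathbb R^k_+$ is smooth and coercive. If $G_S$ is the Gram matrix of the signed columns, its Hessian is

$$H(u)=G_S-\kappa\,\mathrm{diag}\{(1+u_j)^{-3}\}.$$

The second derivative of $F$ along any line is therefore concave. Related structure underlies results on local minimizers for the $L_q$ penalty [16] and for cubic polynomials [12]. Here it turns any failure of a gradient cut into a sparser point.

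**Lemma 2.2:** *Let $x,w\in\mathbb R^k_+$ satisfy $F(w)<F(x)$ and $\langle\nabla F(x),w-x\rangle\ge0$. Then the intersection of $\mathbb R^k_+$ with the line through $x$ and $w$ has an endpoint at which $F\le F(x)$.*

**Proof:** Let $q(t)=F(x+t(w-x))$ on the interval $I$ where the argument is non-negative. Let $t_1$ minimize $q$ on $I\cap(-\infty,0]$, and let $t_2$ minimize it on $I\cap[0,\infty)$. Then $q(t_1)\le q(0)$ and $q(t_2)<q(0)$.

Suppose that neither is an endpoint of $I$. Then $q'(t_2)=0$ and $q''(t_2)\ge0$. The same holds at $t_1$. This is clear if $t_1<0$, and for $t_1=0$ it follows from $q'(0)\ge0$ and minimality on the left. By concavity, $q''\ge0$ on $[t_1,t_2]$. Since $q'$ vanishes at both ends, $q$ is constant there, contradicting $q(t_2)<q(0)$. ∎

Call $u\in[2\delta,R]^k$ *certified* if $H(u)\succeq\mu I$ and $\|\nabla F(u)\|_\infty\le g$. When $k=0$, the zero vector counts as certified.

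**Lemma 2.3:** *Let $u\in[2\delta,R]^k$ be rational. If $u$ is certified, there is $u^*$ with $\|u^*-u\|\le\eta$, $\nabla F(u^*)=0$, $H(u^*)\succ0$ and $F(u^*)\le F(u)$. Otherwise we can find in polynomial time a point $w\ge0$ with $F(w)\le F(u)-\zeta$, where $\zeta=\min\{\mu p\delta^2,g^2\}/2$.*

**Proof:** Let $u$ be certified. Since $H$ is $3\kappa$-Lipschitz, $H\succeq\mu I/2$ on the ball of radius $\eta$ about $u$. On its boundary, $F-F(u)\ge-\mu\eta^2/8+\mu\eta^2/4>0$. Take $u^*$ to be the minimizer over the ball.

If some partial derivative exceeds $g$ in modulus, a step of length $g$ in that coordinate gains at least $g^2/2$, because $H_{jj}\le1$.

If $H(u)\not\succeq\mu I$, symmetric Gaussian elimination gives a rational $v$ with $v^TH(u)v<\mu\|v\|^2$ and $\|v\|_\infty=\delta$. With $x_j=1+u_j$,

$$\begin{aligned}\frac{F(u+v)+F(u-v)}2-F(u)&=\frac{v^TG_Sv}2-\frac\kappa2\sum_j\frac{v_j^2}{x_j(x_j^2-v_j^2)}\\&\le\frac{v^TH(u)v}2-\frac{\kappa\delta^4}{2(1+R)^5}\le-\frac{\mu p\delta^2}2 .\end{aligned}$$

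One of $u\pm v$ serves as $w$. ∎

We use the central-cut ellipsoid method in the following form [17, Section 3.2]. Suppose that every rational query $z$ is answered by a non-zero rational vector $\nu(z)$, and let $V>0$. The method produces an ellipsoid of volume less than $V$ that contains every $w\in[0,R]^k$ with $\langle\nu(z),w-z\rangle\le0$ for all queries made. The number and bit length of the queries are polynomial in $k$ and the bit lengths of $R$ and $V$.

The idea of running a convex method until it exposes non-convexity is due to Carmon et al. [18] and, for cutting planes, to Hinder [8].

**Lemma 2.4:** *Given rational $u^0\ge0$ with $F(u^0)+\Delta\le M$, we can find in polynomial time a point $u\ge0$ with $F(u)\le F(u^0)+\Delta$ that is certified or has a coordinate below $2\delta$.*

**Proof:** Put $\omega=\min\{1,\zeta/(2\Lambda)\}$ and run the ellipsoid method with $V=\omega^k/k!$. Answer a query outside $[0,R]^k$ by the normal of a violated facet. For a query $z$ in the box, define $x=x(z)$ as follows.

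* If $F(z)\le F(u^0)+\Delta$, set $x=z$.
* Otherwise use bisection on $[u^0,z]$ to find $x$ with $F(u^0)<F(x)\le F(u^0)+\Delta$. If $\langle\nabla F(x),u^0-x\rangle\ge0$, Lemma 2.2 gives an acceptable output with a zero coordinate, and we stop.

If we have not stopped, then $\langle\nabla F(x),z-x\rangle\ge0$ in both cases. Answer with $\nabla F(x)$, or with any non-zero vector if this gradient vanishes. Every $w$ removed by this cut satisfies

$$\langle\nabla F(x),w-x\rangle\ge0.\tag{7}$$

At the end, let $u$ have the smallest value of $F$ among $u^0$ and all the $x(z)$. Return $u$ if it is certified or has a coordinate below $2\delta$. Otherwise take $w$ from Lemma 2.3. Then $w\in[0,R-1]^k$, so the points $w,w+\omega e_1,\dots,w+\omega e_k$ lie in the box. Each has $F<F(u)$.

The simplex spanned by these points has volume $V$, so some vertex $w'$ lies outside the final ellipsoid. It was removed at a query $z$ in the box. By (7), Lemma 2.2 applies to $x(z)$ and $w'$. It gives a point with a zero coordinate and value at most $F(x(z))\le F(u^0)+\Delta$. ∎

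### 2.3. Convergence analysis

If $b$ is not basic, take a non-zero null vector of $X$ supported within the support of $b$. Along this direction, within the closed orthant of $b$, the function $f$ is constant and the penalty is concave and non-negative. Thus $F$ is minimized at an endpoint, where the support is smaller. We call the passage to this endpoint a *null move*.

---

**Algorithm 1**

**Input:** $X,y,\lambda,a,\rho,\epsilon$ and $b^0$.

Let $b$ be whichever of $b^0$ and a rational least squares solution has the smaller value of $F$. Repeat the following round.

1. If $b$ is not basic, make a null move and go to step 4.
2. Replace $b$ by the output of Lemma 2.4 on its support $S$ and its signs.
3. Perform the first available action below. If none is available, **output** $b$.
   * Set to zero a coordinate $j\in S$ with $|b_j|<2\delta$.
   * Set to zero a coordinate $j\in S$, if this does not increase $F$.
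   * Replace a zero coordinate by $\pm t_0$, if this lowers $F$ by at least $\gamma$.
4. Round every coordinate towards zero to a multiple of $\delta$.

---

**Theorem 2.1 (Polynomial phase):** *Let $\min\{\rho,\kappa\}>1$. Algorithm 1 runs in time polynomial in the bit length of its input and in $1/(\min\{\rho,\kappa,2\}-1)$. Its output has the same support and signs as, and lies within $\epsilon$ of, a point $b^*$ that is an exact KKT point and a strict local minimizer of $F$. Moreover $F(b^*)\le F(b^0)+\epsilon$.*

**Proof:** Apart from the gain of an insertion, a round raises $F$ by at most $\Delta+2\delta\Lambda+\delta\Lambda=4\Delta$. Over the first $N$ rounds these increases total at most $\min\{1,\gamma,\epsilon\}$, so the hypothesis of Lemma 2.4 stays valid.

Initially $F\le\inf F+\kappa p/2$. Hence these rounds contain at most $\kappa p/(2\gamma)+1\le J$ insertions. Each insertion enlarges the support by at most one, and every other completed round shrinks it. At most $2J+p<N$ rounds can therefore be completed, and the algorithm stops.

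Step 4 controls the denominators. Basic iterates are bounded by $R$, and at most $p$ null moves occur in succession. All iterates thus have polynomial bit length, which proves the time bound.

The output $b$ is certified. Let $b^*$ be the point given by Lemma 2.3. It has the same signs as $b$, lies within $\eta\le\epsilon$ of it, and satisfies $F(b^*)\le F(b^0)+\epsilon$. On $S$ we have $|b_j^*|\ge\delta$ and $d_j(b^*)=\phi'(b_j^*)$. The changes in $F$ caused by the same deletion or insertion at $b$ and at $b^*$ differ by at most

$$2\Lambda\eta\le\min\{\gamma,\ \delta^2(\rho-1)/2\}.$$

Suppose that $|b_j^*|\le\ell$ for some $j\in S$. By (3), deleting this coordinate at $b^*$ changes $F$ by

$$\frac{(b_j^*)^2}2\Big\{1-\frac\kappa{(1+|b_j^*|)^2}\Big\}\le-\frac{\delta^2(\rho-1)}2,$$

so the deletion was available at $b$. Similarly, if $|d_j(b^*)|\ge h$ for some $j\notin S$, then by (6) an insertion was available. Neither is possible at termination, so $b^*$ is a KKT point by Lemma 2.1.

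Finally, $|d_j(b^*)|<\kappa/2$ off $S$, and the Hessian on $S$ is positive definite. Thus $F(b^*+v)-F(b^*)\ge C(\|v_S\|^2+\|v_{S^c}\|_1)$ for some $C>0$ and all small $v$. ∎

**Remark 2.1:** Taking $\rho=\min\{2,\kappa\}$ gives a strict local minimizer of (1) in polynomial time for every fixed $\kappa>1$. No condition on sparsity, rank or conditioning is needed.

## 3. Computational complexity

In this section $\lambda,a,\rho$ are fixed. Constants in $O(\cdot)$ depend only on the fixed parameters, and vector estimates are in the maximum norm. On $\Gamma_\rho$ we always have $b_j\tau_j\ge0$ and $|\tau_j|\le\kappa/2$.

### 3.1. Construction of designs

**Lemma 3.1:** *Let $G$ be rational and positive definite with unit diagonal, and let $c$ be rational. In polynomial time we can construct rational, centred and normalized data $(X,y)$ with $p>n$, such that one block of columns realizes $(G,c)$ and all other columns are orthogonal to this block and to $y$.*

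**Proof:** Compute a rational $LDL^T$ factorization of $G\oplus(1)$. A pivot $u/v$ equals $uv/v^2$, and the binary expansion writes the integer $uv$ as a sum of $O(\log(2uv))$ squares. Hence $G\oplus(1)=B^TB$ for a rational $B$ of polynomial size.

Stack $B,B,-B,-B$, add zero rows until the number $n$ of rows is a square, and multiply by $\sqrt n/2$. Call the result $X_0$, and put $y=aX_0(G^{-1}c,0)$. Obtain $X$ by repeating the last column $n$ times. ∎

The system (2) separates over the two blocks, and zero solves the added block. It therefore suffices to specify $G$ and $c$.

### 3.2. Small ADMM parameters

Below $\min\{1,\kappa\}$, hardness holds at constant accuracy. It holds even when a solution is promised for a much smaller parameter.

**Theorem 3.1 (NP-hard phase):** *Fix $0<\rho_0\le\rho<\min\{1,\kappa\}$. There is a constant $\epsilon>0$ for which it is NP-hard to distinguish data that have an exact KKT point for $\rho_0$ from data that have no $\epsilon$-KKT point for $\rho$.*

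**Proof:** By (4), every $(b,\tau)\in\Gamma_\rho$ has $b+\tau\le h$ or $b+\tau\ge h+(1-\rho)\ell$. Fix a rational $z_0$ strictly inside this gap.

Satisfiability is NP-complete when each clause has three distinct variables and each variable occurs at most four times [19]. Given such a formula in $m$ variables, list the affine form $x_i$ for each variable and the form $3+\sum\pm x_i$ for each clause, with the signs of its literals. Write this list as $Ax+q$. The absolute row and column sums of $A$ are at most $5$. A vector $x\in\{-1,0,1\}^m$ is a satisfying $\pm1$ assignment exactly when no entry of $Ax+q$ vanishes.

Let $T$ be a large constant integer, $K=T^4$ and $\epsilon=T^{-3}$. On variables $b=(u,v,w)$, define $(G,c)$ by the quadratic

$$\sum_i\Big\{\frac{\alpha_i}2(u_i+v_i-K)^2+\frac{(u_i-v_i)^2}{2T^5}\Big\}+\frac12\|\pi\|^2,\qquad\pi=z_0\mathbf 1+T^{-3}A(u-v)+Tq-w.$$

Here $\alpha_i=1-T^{-5}-T^{-6}\|Ae_i\|^2$, so $G$ is positive definite with unit diagonal. Differentiation gives

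$$\begin{gathered}d_w=\pi,\qquad d_{u_i}+d_{v_i}=2\alpha_i(K-u_i-v_i),\\ d_v-d_u=2T^{-5}(u-v)+2T^{-3}A^T\pi.\end{gathered}\tag{8}$$

Suppose that $b$ is an $\epsilon$-KKT point for $\rho$. Since $d=O(1)$, we obtain

$$u_i+v_i=K+O(1),\qquad \tau_{v_i}-\tau_{u_i}=2T^{-5}(u_i-v_i)+O(T^{-3}).$$

Suppose that $u_i\ge v_i$, the other case being symmetric. Then $\tau_{u_i}=O(K^{-2})$.

* If $v_i>K/4$, then also $\tau_{v_i}=O(K^{-2})$, so $u_i-v_i=O(T^2)$.
* If $v_i\le K/4$, then $u_i-v_i\ge K/3$, so $\tau_{v_i}\ge1/(2T)$. This forces $0\le v_i\le\sqrt{\kappa T}$.

Thus $u-v=Kx+O(T^2)$ for some $x\in\{-1,0,1\}^m$, and

$$w+\tau_w=z_0\mathbf 1+T(Ax+q)+O(1/T).$$

No entry of the left side lies in the gap around $z_0$. For large $T$ no entry of $Ax+q$ vanishes, so the formula is satisfiable.

Conversely, let $x$ be a satisfying assignment. Let $S$ contain all coordinates of $w$, together with $u_i$ if $x_i=1$ and $v_i$ if $x_i=-1$. For $\tau_S\in[-\kappa/2,\kappa/2]^S$, let $b$ solve the linear system $d_S(b)=\tau_S$, $b_{S^c}=0$. Then $\pi=O(1)$. The active member $t$ of pair $i$ satisfies $\alpha_i(K-t)-T^{-5}t=O(1)$, so $t=K+O(1)$. Consequently $w=T(Ax+q)+O(1)$.

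All coordinates in $S$ therefore have modulus at least $T/2$. The map $\tau_S\mapsto\phi'(b_S)$ is then a continuous self-map of the cube, and has a fixed point. At this point the active member of each pair has $d_j=O(K^{-2})$. By (8), the inactive member has $d_j=O(1/T)$. For large $T$ all pairs $(b_j,d_j)$ lie in $\Gamma_{\rho_0}$. ∎

### 3.3. The recommended parameter

**Lemma 3.2:** *If $\rho\ge\min\{1,\kappa\}$, then $\mathrm{KKT}(\rho)$ is in PLS.*

**Proof:** Since $\Gamma_1\subseteq\Gamma_\rho$, we may take $\rho=1$. Put $\eta=\epsilon/2$, and let $\ell'$ be the least multiple of $\eta$ exceeding $\ell$. Restrict each coordinate to the grid $\{0,\pm\ell',\pm(\ell'+\eta),\dots\}$, and use the cost $F(b)+\eta\|b\|_1$.

The feasible points are those of cost at most $F(0)$. They have polynomial bit length, so their rational costs can be replaced by integers in the same order. A move changes one coordinate to an adjacent grid value.

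Apply (3) at a local optimum. If $b_j=0$, then

$$|d_j|\le\frac{\ell'}2+\frac\kappa{2(1+\ell')}+\eta\le h+\frac{3\eta}2.$$

If $b_j>0$, the upward move and concavity give $d_j-\phi'(b_j)\le3\eta/2$. If $b_j>\ell'$, the downward move gives $d_j-\phi'(b_j)\ge0$. If $b_j=\ell'$, the move to zero gives

$$d_j-\phi'(\ell')\ge\eta-\frac{\ell'}2\Big\{1-\frac\kappa{(1+\ell')^2}\Big\}\ge0.$$

For the last inequality, note that $\ell'=\eta$ when $\kappa\le1$, while the braces are at most $2\eta/(1+\ell')$ when $\kappa>1$. Negative coordinates are symmetric. Every local optimum is therefore an $\epsilon$-KKT point. ∎

Now let $\rho=1<\kappa$, so that $\ell>0$. A *spin system* consists of a symmetric integer matrix $W$ with zero diagonal and an integer vector $q$. At a state $s$ with entries $\pm1$, the *field* is $Ws+q$. Spin $j$ is *unstable* if $s_j(Ws+q)_j<0$.

Let $D\ge1$ bound every $\sum_j|W_{ij}|+|q_i|$, and put $\sigma=\sigma_0/D^2$ for a small rational constant $\sigma_0$. Define

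$$G=I-2\sigma W,\qquad c=h\mathbf 1+\sigma\ell(q-W\mathbf 1)+O(\sigma^2),\tag{9}$$

where the error term makes $c$ rational. The *state of $b$* has $s_j=1$ exactly when $b_j\ne0$.

**Lemma 3.3:** *Suppose that $z=h\mathbf 1+O(\sigma D)$ and that $(b_j,z_j-b_j)\in\Gamma_1$ for all $j$. For small $\sigma_0$, the state $s$ of $b$ satisfies $s_j(z_j-h)\ge0$ for all $j$, and*

$$b+d(b)=h\mathbf 1+\sigma\ell\{Ws+q+O(\sigma_0)\}.\tag{10}$$

**Proof:** As $z>0$, we have $b\ge0$. Lemma 2.1 and (4) give the sign condition and $b=\ell(\mathbf 1+s)/2+O(\sigma D)$. Substitute this into $b+d(b)=c+2\sigma Wb$. ∎

**Theorem 3.2 (PLS-complete phase):** *If $\rho=1<\kappa$, then $\mathrm{KKT}(\rho)$ is PLS-complete.*

**Proof:** Membership is Lemma 3.2. Finding a cut of an integer-weighted graph that cannot be improved by moving one vertex is PLS-complete [20]. This is the problem of finding a state with no unstable spin, where $-W$ is the weight matrix and $q=0$.

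Use (9) with $\epsilon=\sigma^2$. At an $\epsilon$-KKT point, $z=b+\tau$ satisfies

$$z=c+2\sigma Wb+O(\sigma^2),\qquad |b_j|\le|z_j|.$$

Hence $b=O(1)$ and $z=h\mathbf 1+O(\sigma D)$. Lemma 3.3 now gives $s_j(Ws+q)_j\ge-O(\sigma_0)>-1$. The field is integral, so no spin is unstable. ∎

### 3.4. Continuation strategy

For $\rho=1$, one step of the algorithm SPLS–ADMM of [2] sends $(\theta,\tau)$ to

$$z^+=(I+G)^{-1}(c+\theta-\tau)+\tau,\qquad\theta^+\in\mathbb T(z^+),\qquad\tau^+=z^+-\theta^+,$$

where $\mathbb T$ is the thresholding operator of $\phi$. The coordinate descent algorithm SPLS–CD cyclically replaces $b_j$ by an element of $\mathbb T(b_j+d_j(b))$. We give both methods the exact solution at the top of the continuation path as a warm start. This means zero coefficients and $\tau=c$.

**Theorem 3.3 (Exponentially many models):** *Let $\rho=1<\kappa$. For every $m$ there are data of size polynomial in $m$ on which both methods, from this warm start, visit at least $3^m$ different supports.*

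**Proof:** We use a variant of the Max-Cut counters of Monien and Tscheuschner [21] and Michel and Scott [22].

Level $0$ is a single spin, denoted by both $x^0_1$ and $x^0_7$. For $1\le k\le m$, level $k$ is a path $x^k_1,\dots,x^k_7$ with edge weights $7^k(5,5,3,3,1,1)$. Join $x_1^{k-1}$ to $x^k_1,x^k_3,x^k_5$ with weights $7^k(1,-1,1)$. Join $x_7^{k-1}$ to $x^k_2,x^k_4,x^k_6$ with weights $(1,-1,1)$. These weights form $W$. Let $q$ equal $7^{m+1}$ at $x_1^m$ and zero elsewhere.

No field ever vanishes, and comparison of the weights gives the sign of each field:

* At $x_1^k$ it is the sign of $x_1^{k+1}-x_3^{k+1}+x_5^{k+1}$, or $+1$ if $k=m$. Call this the drive of level $k$.
* At $x^k_3,x^k_5,x^k_7$, for $k\ge1$, it is the preceding spin of the path.
* At $x^k_2,x^k_4,x^k_6$ it is the common value of the two path neighbours if they agree. Otherwise it is $x_7^{k-1},-x_7^{k-1},x_7^{k-1}$, respectively.

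Suppose that all spins of levels $0,\dots,k$ agree and that the drive of level $k$ opposes them. By induction from these rules, exactly one of these spins is unstable at each stage until all are reversed. Flipping it each time produces the sequence

$$P_k=(x^k_1,\ P_{k-1},\ x^k_2,x^k_3,\ P_{k-1},\ x^k_4,x^k_5,\ P_{k-1},\ x^k_6,x^k_7),\qquad P_0=(x_1^0).$$

Indeed, each of the flips of $x_1^k,x_3^k,x_5^k$ reverses the drive of level $k-1$. The next spin of the path then stays stable until $x_7^{k-1}$ flips, which is the last event of $P_{k-1}$.

From $s=-\mathbf 1$ we thus obtain at least $3^m$ flips, each of the only unstable spin. The states are distinct because each flip increases $s^TWs/2+q^Ts$.

Embed this system by (9). The first ADMM step gives $z=c$, which makes the first flip. From then on $z=\theta+\tau$ obeys

$$z^+=z+(I+G)^{-1}\{\theta+d(\theta)-z\},$$

and $(I+G)^{-1}=\frac12I+O(\sigma D)$ in the maximum row sum norm. Put $\xi=(z-h\mathbf 1)/(\sigma\ell)$, and let $s$ be the state of $\theta$. While $\|\xi\|_\infty\le2D$, Lemma 3.3 gives $s_j\xi_j\ge0$ and, for small $\sigma_0$,

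$$\xi^+=\tfrac12\xi+\tfrac12(Ws+q)+e,\qquad\|e\|_\infty\le\tfrac14 .$$

The bound $\|\xi\|_\infty\le2D$ holds initially and is preserved. A stable spin has $s_j\xi_j^+\ge1/4$, so it does not change. The unstable spin has $s_j\xi^+_j\le s_j\xi_j/2-1/4$, so it eventually flips. Hence ADMM follows $P_m$.

For coordinate descent, apply Lemma 3.3 with $z_j$ equal to the last number thresholded in coordinate $j$, and initially $z_j=h$. By (10), the bound $|z_j-h|\le2\sigma\ell D$ is preserved, and an update flips a spin exactly when it is unstable. Hence this method also follows $P_m$. ∎

### 3.5. Mild concavity

**Theorem 3.4 (CLS-complete phase):** *If $\rho\ge\kappa$, then $\mathrm{KKT}(\rho)$ is in CLS. If also $\kappa<1$, it is CLS-complete.*

**Proof:** *Membership.* By Lemma 3.2 and [14], it suffices to prove membership in PPAD. Let $\psi(t)=\kappa|t|/2-\phi(t)$, whose derivative is $\kappa$-Lipschitz. As $\rho\ge\kappa$, a pair $(t,\tau)$ lies in $\Gamma_\rho$ exactly when $\tau+\psi'(t)\in\frac\kappa2\partial|t|$.

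Put $\eta=\epsilon/2$ and $R=1+F(0)/\eta$. Define $\Phi(b)$ by soft thresholding $b+d(b)+\psi'(b)$ at level $\kappa/2+\eta$ and then clipping to $[-R,R]^p$. This self-map of the box is computable in polynomial time and has a Lipschitz constant of polynomial bit length. For such maps, finding a point that moves by at most a given tolerance is in PPAD [23].

Find $b'$ with $\|\Phi(b')-b'\|_\infty\le\eta/(2+2p+2\kappa)$, and put $b=\Phi(b')$. Then

$$d(b)+e=\tau+\eta\xi+\nu,\qquad\|e\|_\infty\le\eta/2,$$

where $(b_j,\tau_j)\in\Gamma_\rho$, $\xi\in\partial\|b\|_1$, and $\nu$ lies in the normal cone of the box at $b$. Taking the inner product with $b$ gives $\eta\|b\|_1/2\le b^Td(b)\le F(0)/2$. So $b$ is interior, $\nu=0$, and $b$ is an $\epsilon$-KKT point.

*Hardness.* The following problem is CLS-complete [11]. Given a rational symmetric matrix $B$, a rational vector $q$ and a tolerance $\epsilon_0\in(0,1)$ in binary, find $x\in[0,1]^m$ such that

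$$x_i>0\Rightarrow(Bx+q)_i\le\epsilon_0,\qquad x_i<1\Rightarrow(Bx+q)_i\ge-\epsilon_0.\tag{11}$$

After scaling, the absolute row sums of $B$ and the entries of $q$ are at most $1$ in modulus. Let $\sigma=\sigma_0\epsilon_0/m$ for a small rational constant $\sigma_0$, and let $\epsilon=\sigma^4$. On $b=(u,v)\in\mathbb R^{2m}$ take

$$G=\kappa I+(1-\kappa)\begin{pmatrix}I&I\\I&I\end{pmatrix}-\frac\sigma2\begin{pmatrix}0&B\\B&0\end{pmatrix},$$

$$c=\Big\{\frac\kappa2+(1-\kappa)\sigma^2\Big\}\mathbf 1-\sigma^3\begin{pmatrix}q+B\mathbf 1/2\\0\end{pmatrix}.$$

Then $G$ has unit diagonal and $G\succeq\kappa I/2$.

Let $b$ be an $\epsilon$-KKT point and put $\xi=\kappa b+\tau-\frac\kappa2\mathbf 1$. For $t\ge0$ we have $1-2t\le(1+t)^{-2}\le1-2t+3t^2$. Therefore

$$0\le\xi_j\le\tfrac32b_j^2\ \ (b_j>0),\qquad\xi_j\le0\ \ (b_j=0),\qquad\xi_j\le-\kappa\ \ (b_j<0).\tag{12}$$

Write $s_i=u_i+v_i$. For either coordinate $j$ of pair $i$, the KKT equation gives

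$$\xi_j=(1-\kappa)(\sigma^2-s_i)+E_j,\qquad\|E\|_\infty\le\sigma(\|b\|_\infty+2\sigma^2).\tag{13}$$

From $b^T\tau\ge0$ and $G\succeq\kappa I/2$ we get $\|b\|=O(\sqrt m)$. Hence $\|E\|_\infty<\kappa/2$.

We first show that $b\ge0$. If $b_j<0$, then $\xi_j\le-\kappa$. By (13), its partner has a negative value of $\xi$, and is therefore non-positive. Then $s_i<0$, and (13) gives $\xi_j>-\kappa/2$, a contradiction.

If $b\ne0$, apply (12) and (13) to a largest coordinate. This gives

$$0\le(1-\kappa)(\sigma^2-\|b\|_\infty)+\sigma(\|b\|_\infty+2\sigma^2).$$

Hence $\|b\|_\infty\le2\sigma^2$ once $\sigma\le(1-\kappa)/4$. It follows that $E=O(\sigma^3)$ and that $\xi_j\le6\sigma^4$ for all $j$.

By (13), $s_i\ge\sigma^2-O(\sigma^3)>0$. Each pair thus has a positive member, for which $\xi_j\ge0$. A second use of (13) gives $s_i=\sigma^2+O(\sigma^3)$.

Set $x_i=u_i/s_i\in[0,1]$. Then $u-v=\sigma^2(2x-\mathbf 1)+O(\sigma^3)$, and subtracting the two blocks of equations yields

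$$\xi_v-\xi_u=\frac\sigma2B(u-v)+\sigma^3(q+B\mathbf 1/2)+O(\sigma^4)=\sigma^3(Bx+q)+O(\sigma^4).$$

If $x_i>0$, then $\xi_{u_i}\ge0$ and $\xi_{v_i}\le6\sigma^4$, so $(Bx+q)_i\le O(\sigma)$. If $x_i<1$, the symmetric argument gives $(Bx+q)_i\ge-O(\sigma)$. For small $\sigma_0$ this is (11). ∎

## 4. Concluding remarks

We have classified the fixed point problem of ADMM for SICA-penalized regression for every $\kappa\ne1$. When $\kappa>1$, taking $\rho>1$ opens a margin between the conditions for a variable to enter and to leave the model, and this margin bounds the number of insertions. At $\rho=1$ the margin closes, and the system can encode arbitrary local search. Below $1$ it becomes a forbidden interval, which can encode satisfiability.

These are worst-case results. The reductions in Theorems 3.2 and 3.4 use tolerances that may be exponentially small, and none of the results conflicts with the good performance on simulated data reported in [2]. Algorithm 1 relies on the ellipsoid method and has not been tested numerically.

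The half-line $\kappa=1\le\rho$ remains open. The problem there lies in CLS, but both the gain in (6) and the coefficient $1-\kappa$ in (13) vanish, so neither our algorithm nor our reduction applies.
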